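\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\D}{\mathcal D}
\newcommand{\Eg}{\mathcal E^{\gamma}}
\newcommand{\dia}{\pi_{\mathrm{dia}}}
\newcommand{\Pa}{\mathcal P_{\mathrm a}}
\newcommand{\Ps}{\mathcal P_{\mathrm s}}
\newcommand{\Pb}{\mathcal P_{\mathrm b}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Universal Costs for the Diamond Transport\\ in Distorted Optimal Transport}
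\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang found a distorted optimal transport (DOT) problem whose unique minimizer is the diamond transport. Its cost is infinite off the diamond and is calibrated to one pair of marginals. We determine how far this example can be extended. For an exponential distortion and one explicit bounded cost, the diamond transport is the unique minimizer for every pair of symmetric marginals with no atom at zero. We then classify the continuous distortions that admit such a cost. They consist of three or four affine copies of one strictly convex function, with a condition on the slopes at $1/4$ and $3/4$. Power and quadratic distortions are excluded. A second classification treats marginals that give mass $1/2$ to each open half-line and need not be symmetric. Finally, for any distortion, a cost with the above property has discontinuities on both axes, and the diamond ceases to be optimal for some symmetric marginals with an atom at zero.

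\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05
\end{abstract}

\section{Introduction}

Spread unit mass evenly over the four segments joining the midpoints of adjacent sides of $[0,1]^2$. This gives the diamond copula $C_{\rm dia}$. For laws $\mu,\nu$ on $\R$, its image $\dia=(F_\mu^{-1},F_\nu^{-1})_\#C_{\rm dia}$ under the quantile functions is the diamond transport. It is typically the midpoint of two other elements of the set $\Pi(\mu,\nu)$ of couplings, so only a nonlinear objective can single it out.

Wang and Zhang \cite{WZ} study two such objectives. In quadratic-form optimal transport (QOT), introduced in \cite{QOT}, their results hold for whole classes of marginals. For instance, if $1<p,q<2$, the cost $|x-x'|^p|y-y'|^q$ has $\dia$ as its unique minimizer for all symmetric marginals with finite moments of orders $p$ and $q$ \cite[Theorem 4]{WZ}. The second framework is distorted optimal transport (DOT), introduced in \cite{DOT}. For a distortion function $g$ and a cost $c\ge0$, the problem is to
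\[
 \text{minimize}\quad \D_{g,c}(\pi)=\int_0^\infty g\bigl(\pi(c>t)\bigr)\,\dd t
 \quad\text{over }\pi\in\Pi(\mu,\nu).
\]
Much less is known here. The costs in \cite[Theorem 6]{WZ} depend only on $(|x|,|y|)$, so they cannot select the signs of the diamond. Uniqueness is obtained in \cite[Example 7]{WZ}, for $g(u)=u^p$ and uniform marginals. The cost there is $+\infty$ off the support of $\dia$, and on the support it is computed from $g$ and the marginals.

We ask whether one DOT problem can select the diamond for a whole class of marginals, as a QOT problem does, and we call such a cost \emph{universal}. The difficulty is that the first variation of $\D_{g,c}$ weights each value of the cost according to its rank, and the ranks change with the marginals. Our results are as follows.
\begin{itemize}
\item For $g(u)=(16^u-1)/15$, an explicit bounded cost is universal for symmetric marginals with no atom at zero (Theorem \ref{thm:example}). No moment or support condition is needed.
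\item We characterize the continuous distortions that admit a universal cost for this class. We do the same for the larger class of marginals with mass $1/2$ on each open half-line (Theorem \ref{thm:class}). Among continuous distortions that are $C^2$ on $(0,1)$ with $g'>0$ and $g''/g'$ monotone, only the convex exponential ones qualify for the symmetric class (Corollary \ref{cor:exp}). The powers $u^p$, $p>1$, fail even if only atomless marginals are considered.
\item For every distortion, a cost that is universal for symmetric marginals with no atom at zero has discontinuities on both axes, and it fails once such an atom is allowed (Theorem \ref{thm:nogo}). Hence, in contrast with QOT, no DOT problem has $\dia$ as its unique minimizer for all symmetric marginals.
\end{itemize}

The notion of universal optimality in DOT is due to Liu, Wang, Wang and Zhuang \cite{DOT}. They prove it for the comonotone coupling when $g$ is convex and $c$ is monotone and submodular. For the cost $x+y$, they also characterize the strictly inverse-S-shaped distortions that have a universally optimal copula. Those results start from a monotone cost. We start from the coupling and allow every real-valued Borel cost. The idea of giving the four sides of the diamond disjoint ranges of cost comes from \cite[Example 7]{WZ}. We combine it with a rescaling of the four ranges that removes the dependence on the marginals, and we show that the corresponding structure of $g$ is forced.

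Section \ref{sec:setup} introduces the notation, Section \ref{sec:main} contains the results and examples, and Section \ref{sec:proofs} contains their proofs. Section \ref{sec:conc} records what remains open.

\section{Setup and notation}\label{sec:setup}

A distortion is a nondecreasing map $g:[0,1]\to[0,1]$ fixing $0$ and $1$. For a bounded random variable $Z\ge m$, its distorted expectation is $\mathcal E^g[Z]=m+\int_m^\infty g(\mathbb P(Z>t))\,\dd t$. It commutes with increasing affine maps, is additive on comonotone pairs \cite[Lemma 1]{DOT}, and satisfies
\begin{equation}\label{eq:lip}
 |\mathcal E^g[Z]-\mathcal E^g[Z']|\le\|Z-Z'\|_\infty .
\end{equation}
A cost is a Borel function $c:\R^2\to\R$. We write $\D(\pi)=\D_{g,c}(\pi)=\mathcal E^g[c(X,Y)]$, where $(X,Y)\sim\pi$.

Symmetry always means symmetry about zero. We use three classes of laws, $\Pa\subset\Ps\subset\Pb$. The class $\Pa$ consists of the atomless symmetric laws, and $\Ps$ of the symmetric laws with no atom at zero. The class $\Pb$ consists of the \emph{balanced} laws, which give mass $1/2$ to each of $(-\infty,0)$ and $(0,\infty)$.

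\begin{definition}
A cost $c$ is \emph{$g$-universal} on a class $\mathcal P$ if $\dia$ is the unique minimizer of $\D_{g,c}$ over $\Pi(\mu,\nu)$ for all $\mu,\nu\in\mathcal P$.
\end{definition}

The universal costs we construct are bounded. Our necessity proofs compare only couplings under which $c$ is essentially bounded, so they do not depend on any integrability convention for unbounded costs.

For $z=(r,s)\in[0,\infty)^2$, the \emph{orbit} of $z$ consists of the points
\[
 z_0=(r,s),\qquad z_1=(-r,s),\qquad z_2=(r,-s),\qquad z_3=(-r,-s).
\]
Put $c_j(z)=c(z_j)$, and let $Q_j=\{z_j:z\in(0,\infty)^2\}$ be the open quadrants. For every coupling $\pi$ of balanced marginals there is $k=k(\pi)\in[-1/4,1/4]$ with
\begin{equation}\label{eq:k}
 \pi(Q_0)=\pi(Q_3)=\tfrac14+k,\qquad \pi(Q_1)=\pi(Q_2)=\tfrac14-k .
\end{equation}

Parametrizing the four sides of $C_{\rm dia}$ gives two descriptions of $\dia$. For symmetric marginals, $(|X|,|Y|)$ is antimonotone and $(X,Y)$ is conditionally uniform on its orbit. For balanced marginals, $\dia$ is the unique coupling such that $k=0$ and, conditionally on each quadrant, the following hold: $X$ and $Y$ have the laws $\mu$ and $\nu$ conditioned on the corresponding half-lines, and $(|X|,|Y|)$ is antimonotone.

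\section{Universal costs in DOT}\label{sec:main}

\subsection{An explicit universal cost}

\begin{theorem}\label{thm:example}
Let
\[
 g(u)=\frac{16^u-1}{15},\qquad
 c(x,y)=2^{\mathbf 1_{\{x>0\}}}\,4^{\mathbf 1_{\{y>0\}}}\bigl(3+\tanh|x|-\tanh|y|\bigr).
\]
For all symmetric $\mu,\nu$ with $\mu(\{0\})=\nu(\{0\})=0$, the diamond transport is the unique minimizer of $\D_{g,c}$ over $\Pi(\mu,\nu)$.
\end{theorem}

The costs on $Q_0,\dots,Q_3$ lie in $(16,32)$, $(8,16)$, $(4,8)$ and $(2,4)$. When $k=0$, each quadrant therefore occupies one quarter of the ranks. From one quarter to the next, $g'$ doubles and the scale of the cost halves. The four quadrants thus contribute through the same strictly convex functional, and Jensen's inequality makes it optimal to treat them identically.

\begin{remark}
We have $\mathcal E^g[Z]=-\mathcal E^{\tilde g}[-Z]$ with $\tilde g(u)=1-g(1-u)$. In Theorem \ref{thm:example}, $\mathcal E^{\tilde g}$ is an exponential spectral risk measure \cite{CD}. For this risk measure and marginals in $\Ps$, the diamond is therefore the unique worst-case dependence for the loss $-c(X,Y)$.
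\end{remark}

\subsection{Classification of the distortions}

We consider two systems of intervals $I_j=(\ell_j,\ell_j+w_j)$, $j=0,1,2,3$:
\begin{align*}
 \text{type I:}\quad& I_0=(0,\tfrac14),\quad I_1=(\tfrac14,\tfrac12),\quad I_2=(\tfrac12,\tfrac34),\quad I_3=(\tfrac34,1);\\
 \text{type II:}\quad& I_0=(0,\tfrac14),\quad I_1=I_2=(\tfrac14,\tfrac34),\quad I_3=(\tfrac34,1).
\end{align*}

\begin{definition}
A distortion $g$ is \emph{self-affine} of type I or II if there are a continuous strictly convex distortion $\gamma$ and constants $a_j\in\R$, $b_j>0$ such that, for the corresponding intervals,
\begin{equation}\label{eq:self}
 g(\ell_j+w_jv)=a_j+b_jw_j\gamma(v),\qquad 0<v<1,\quad j=0,1,2,3 .
\end{equation}
\end{definition}

Write $h_0=\gamma'_+(0)\in[0,1)$ and $h_1=\gamma'_-(1)\in(1,\infty]$. If $g$ is continuous and self-affine, its slope ratios at $1/4$ and $3/4$ are
\begin{equation}\label{eq:rho}
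 \rho_1=\frac{g'_+(1/4)}{g'_-(1/4)}=\frac{b_1h_0}{b_0h_1},\qquad
 \rho_2=\frac{g'_+(3/4)}{g'_-(3/4)}=\frac{b_3h_0}{b_2h_1}.
\end{equation}
Both are understood to be $0$ when $h_1=\infty$.

\begin{theorem}\label{thm:class}
Let $g$ be a continuous distortion.
\begin{enumerate}
\item A $g$-universal cost on $\Ps$ exists if and only if $g$ is self-affine and either $\rho_1=\rho_2=1$ or $\rho_1\rho_2>1$.
\item A $g$-universal cost on $\Pb$ exists if and only if $g$ is self-affine of type I and $\rho_1\rho_2>1$.
\item If $g$ is strictly convex, a $g$-universal cost on $\Pa$ exists if and only if $g$ is self-affine.
\end{enumerate}
In each case the cost can be chosen bounded, and smooth on each open quadrant.
\end{theorem}

For distortions with a monotone Arrow--Pratt index, the criterion leaves a single family.

\begin{corollary}\label{cor:exp}
Let $g$ be a continuous distortion that is $C^2$ on $(0,1)$, with $g'>0$ and $g''/g'$ monotone there. A $g$-universal cost on $\Ps$ exists if and only if
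\[
 g(u)=\frac{e^{\lambda u}-1}{e^\lambda-1}\qquad\text{for some }\lambda>0 .
\]
If $g$ is also strictly convex, the same holds on $\Pa$.
\end{corollary}

Thus no change of cost makes \cite[Example 7]{WZ} universal on $\Pa$. The corollary also excludes, on $\Ps$, the quadratic distortions, which describe the overlap of DOT and QOT \cite[Theorem 5]{WZ}.

\begin{example}
Let $g$ be the absolutely continuous distortion with $g'(u)$ proportional to $2^{\lfloor4u\rfloor}16^u$. It is self-affine of type I, with $\gamma(v)=2^v-1$ and $\rho_1=\rho_2=2$. By Theorem \ref{thm:class}(ii), one bounded cost selects the diamond for all balanced marginals, in particular for all atomless marginals with median zero. No differentiable distortion admits such a cost.
\end{example}

\subsection{Atoms at zero and continuity of the cost}

Theorem \ref{thm:example} excludes atoms at zero and uses a cost with jumps on the axes. Neither feature can be removed by another choice of $g$ or $c$.

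\begin{theorem}\label{thm:nogo}
Assume one of the following:
\begin{itemize}
\item[\rm(S)] $g$ is any distortion and $c$ is $g$-universal on $\Ps$;
\item[\rm(A)] $g$ is a strictly convex distortion and $c$ is $g$-universal on $\Pa$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item There are finitely supported symmetric marginals with $\mu(\{0\})>0=\nu(\{0\})$ for which $\dia$ is not a minimizer. The same is true with the roles of $\mu$ and $\nu$ exchanged.
\item The cost $c$ has a point of discontinuity on each coordinate axis, away from the origin.
\end{enumerate}
In particular, no pair $(g,c)$ has $\dia$ as its unique minimizer for all symmetric marginals.
\end{theorem}

The discontinuity is caused by universality. For a single pair of marginals, the cost can be smooth.

\begin{example}\label{ex:smooth}
Let $g(u)=(16^u-1)/15$ and $\mu=\nu=\mathrm U[-1,1]$. There is a cost $c\in C^\infty(\R^2)$ for which $\dia$ is the unique minimizer of $\D_{g,c}$ over $\Pi(\mu,\nu)$.
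\end{example}

\section{Proofs of results in Section \ref{sec:main}}\label{sec:proofs}

\subsection{Construction of universal costs}

The first lemma is known; compare \cite[Theorems 1 and 3]{DOT}. We prove it in the form we need.

\begin{lemma}\label{lem:super}
Let $\gamma$ be a Lipschitz, strictly convex distortion, and let $R,T$ be random variables with values in $[0,1]$. Then $\Eg[R+T]\ge\Eg[R]+\Eg[T]$, with equality if and only if $(R,T)$ is comonotone.
\end{lemma}

\begin{proof}
Let $(R^*,T^*)$ be comonotone with the same marginals, so that $\Eg[R^*+T^*]=\Eg[R]+\Eg[T]$. Let $S,S^*$ be the survival functions of $R+T$ and $R^*+T^*$. Put $h=\gamma'_+$ on $[0,1)$ and $h(1)=\gamma'_-(1)$. The function $H(t)=\int_0^th(S^*(s))\,\dd s$ is concave, so $(r,t)\mapsto H(r+t)$ is submodular. Convexity of $\gamma$ and the rearrangement inequality give
\[
 \Eg[R+T]-\Eg[R^*+T^*]\ge\int_0^2h(S^*)(S-S^*)\,\dd t=\E H(R+T)-\E H(R^*+T^*)\ge0 .
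\]
Equality forces $S=S^*$ a.e., and hence $\E[RT]=\E[R^*T^*]$. By Hoeffding's covariance identity, the distribution function of $(R,T)$ is then the upper Fr\'echet bound.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:class}]
Let $g$ be continuous and self-affine, with $\rho_1=\rho_2=1$ or $\rho_1\rho_2>1$. By \eqref{eq:rho}, $0<h_0<h_1<\infty$. Extend $\gamma$ to a convex function $\Gamma$ on $\R$, with slope $h_0$ on $(-\infty,0]$ and slope $h_1$ on $[1,\infty)$. Let $J=\{0,1,2,3\}$ in type I and $J=\{0,1,3\}$ in type II. In type II we have $b_1=b_2$.

\step{Step I: the cost.}
Put $R=\tanh|x|$, $T=1-\tanh|y|$ and $f=R+T$, so that $0<f<2$. For constants $G_1,G_2\ge0$ chosen below, define $c=M_j+f/b_j$ on $Q_j$, where
\[
 M_3=0,\quad M_2=\frac2{b_3}+G_2,\quad
 M_1=\begin{cases}M_2+2/b_2&\text{in type I},\\ M_2&\text{in type II},\end{cases}
 \quad M_0=M_1+\frac2{b_1}+G_1 .
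\]
The values on the axes play no role; set them to zero.

Let $\pi$ have balanced marginals, with $k$ as in \eqref{eq:k}. For $0<t<2$, put
\[
 m_j(t)=\pi(Q_j\cap\{f>t\}),\qquad u_j(t)=\pi(c>M_j+t/b_j),\qquad v_j(t)=\frac{u_j(t)-\ell_j}{w_j}.
\]
The ranges of $c$ on the quadrants indexed by $J$ are disjoint and ordered. Therefore
\begin{equation}\label{eq:split}
 \D(\pi)=\sum_{j\in J}\frac1{b_j}\int_0^2g(u_j(t))\,\dd t+G_1g(\tfrac14+k)+G_2g(\tfrac34-k).
\end{equation}
Moreover, $v_0=4m_0$ and $v_3=4(m_3-k)$. In type I, $v_1=4(m_1+k)$ and $v_2=4m_2$. In type II, $v_1=2(m_1+m_2+k)$. In both cases,
\begin{equation}\label{eq:mean}
 \sum_{j\in J}w_j=1,\qquad \sum_{j\in J}w_jv_j(t)=\pi(f>t).
\end{equation}

\step{Step II: the choice of $G_1,G_2$.}
Define
\[
 \Phi(\pi)=\sum_{j\in J}w_j\int_0^2\Gamma(v_j(t))\,\dd t,\qquad
 C=\sum_{j\in J}\frac{2a_j}{b_j}+G_1g(\tfrac14)+G_2g(\tfrac34).
\]
Let $K=0$ if $\rho_1=\rho_2=1$, and $K=25h_1$ if $\rho_1\rho_2>1$. We claim that $G_1,G_2$ can be chosen, depending only on $g$, so that
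\begin{equation}\label{eq:penalty}
 \D(\pi)\ge C+\Phi(\pi)+K|k|,\qquad\text{with equality if }k=0 .
\end{equation}
If $k=0$, then $u_j(t)\in\overline{I_j}$, and equality follows from \eqref{eq:self} and \eqref{eq:split}.

If $\rho_1=\rho_2=1$, take $G_1=G_2=0$. In type II, $g$ is convex. In type I, $g$ is convex on $[0,1/2]$, which contains $u_0,u_1$, and on $[1/2,1]$, which contains $u_2,u_3$. Thus $u_j$ can leave $\overline{I_j}$ only across $1/4$ or $3/4$, and $g(u_j)$ then lies above the tangent at that point. This gives $g(u_j)\ge a_j+b_jw_j\Gamma(v_j)$ and proves the claim.

Now let $\rho_1\rho_2>1$. Each $u_j(t)$ is within $|k|$ of $\overline{I_j}$, and $g$ and $\Gamma$ are Lipschitz. Replacing $g(u_j)$ by $a_j+b_jw_j\Gamma(v_j)$ therefore changes \eqref{eq:split} by at most $L|k|$, where $L$ depends only on $g$. By convexity of $g$ on each $\overline{I_j}$,
\[
 G_1\bigl[g(\tfrac14+k)-g(\tfrac14)\bigr]+G_2\bigl[g(\tfrac34-k)-g(\tfrac34)\bigr]\ge
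 \begin{cases}|k|(G_1b_1h_0-G_2b_2h_1),&k\ge0,\\ |k|(G_2b_3h_0-G_1b_0h_1),&k\le0.\end{cases}
\]
Since $\rho_1\rho_2>1$, we can choose $G_1/G_2$ strictly between $b_2h_1/(b_1h_0)$ and $b_3h_0/(b_0h_1)$, which makes both coefficients positive. After multiplying $G_1,G_2$ by a large constant, both exceed $K+L$. This proves \eqref{eq:penalty}.

\step{Step III: symmetric marginals, proving sufficiency in (i) and (iii).}
Let $\mu,\nu\in\Ps$. Jensen's inequality, \eqref{eq:mean} and Lemma \ref{lem:super} give
\begin{equation}\label{eq:jensen}
 \Phi(\pi)\ge\int_0^2\gamma(\pi(f>t))\,\dd t=\Eg[R+T]\ge\Eg[R]+\Eg[T].
\end{equation}
The right-hand side depends only on the marginals. The diamond attains equality in \eqref{eq:penalty} and \eqref{eq:jensen}, so it is a minimizer.

Let $\pi$ be any minimizer. Then $(R,T)$ is comonotone, that is, $(|X|,|Y|)$ is antimonotone. Also, for a.e.\ $t$, the numbers $v_j(t)$, $j\in J$, lie in an interval on which $\Gamma$ is affine. If they were not all equal, they would all lie in $(-\infty,0]$ or all in $[1,\infty)$. Their mean would then lie outside $[0,1]$, contrary to \eqref{eq:mean}. Hence $v_j(t)=\pi(f>t)$ for a.e.\ $t$.

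Letting $t\downarrow0$ with $j=0$ gives $k=0$. The conditional laws of $f$ on $Q_0$ and on $Q_3$ then equal its unconditional law. A comonotone pair is a function of its sum, so $\pi=\dia$ on $Q_0\cup Q_3$. By subtraction, the restrictions of $\pi$ and $\dia$ to $Q_1$ have the same marginals. Both have antimonotone absolute values, so they coincide. The same applies to $Q_2$, and $\pi=\dia$.

This proves sufficiency in (i). It covers (iii), because a convex self-affine $g$ has $\rho_1,\rho_2\ge1$.

\step{Step IV: balanced marginals, proving sufficiency in (ii).}
Let $g$ be of type I with $\rho_1\rho_2>1$, and let $\mu,\nu\in\Pb$. Put $\pi_j=\pi(\cdot\mid Q_j)$, taking any law on $Q_j$ if $\pi(Q_j)=0$. Write $\Eg_j$ for the distorted expectation under $\pi_j$. For each Borel set $E$,
\begin{equation}\label{eq:cond}
 |\pi_j(E)-4\pi(E\cap Q_j)|\le4|k| .
\end{equation}
Hence $|v_j(t)-\pi_j(f>t)|\le8|k|$, and Lemma \ref{lem:super} gives
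\begin{equation}\label{eq:bal1}
 \Phi(\pi)\ge\frac14\sum_{j=0}^3\Eg_j[R+T]-16h_1|k|
 \ge\frac14\sum_{j=0}^3\bigl(\Eg_j[R]+\Eg_j[T]\bigr)-16h_1|k| .
\end{equation}
By \eqref{eq:cond}, the average of $\pi_0(R>t)$ and $\pi_2(R>t)$ is within $4|k|$ of $\mathbb P(R>t\mid X>0)$. Convexity of $\gamma$ yields
\begin{equation}\label{eq:bal2}
 \Eg_0[R]+\Eg_2[R]\ge2\int_0^1\gamma\bigl(\mathbb P(R>t\mid X>0)\bigr)\,\dd t-8h_1|k| .
\end{equation}
The analogous inequalities hold for $R$ on $\{X<0\}$, and for $T$ on $\{Y>0\}$ and on $\{Y<0\}$. Summing them gives $\Phi(\pi)\ge\Lambda-24h_1|k|$, where $\Lambda$ depends only on $\mu,\nu$. By \eqref{eq:penalty},
\[
 \D(\pi)\ge C+\Lambda+h_1|k| .
\]
The diamond attains equality at every step. Any minimizer therefore has $k=0$ and attains equality in \eqref{eq:bal1} and in the four versions of \eqref{eq:bal2}. The former makes $(|X|,|Y|)$ antimonotone under each $\pi_j$. By strict convexity, the latter make the marginals of $\pi_j$ equal to $\mu$ and $\nu$ conditioned on the corresponding half-lines. Hence $\pi=\dia$.
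\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Here $g$ is self-affine of type I, with $\gamma(v)=2^v-1$, $b_j=2^{j+2}/15$ and $\rho_1=\rho_2=1$. The cost constructed above, with $G_1=G_2=0$, equals $(2+f)/b_j-2/b_3$ on $Q_j$. The cost in the theorem equals $2^{3-j}(2+f)$ on $Q_j$. Off the axes the two differ by one increasing affine map, so they have the same minimizers.
\end{proof}

\subsection{The structure of a universal cost}

A \emph{box} is a set $A\times B$, where $A,B\subset(0,\infty)$ are nonempty compact sets without isolated points. Every nonempty relatively open subset of a box contains a box, and $A$ and $B$ carry atomless probability measures. We use Eggleston's theorem \cite{Egg}: every planar Borel set of positive Lebesgue measure contains a product of two nonempty perfect sets.

The next lemma lets us test a cost that is universal on $\Pa$ against discrete marginals.

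\begin{lemma}\label{lem:approx}
Let $g$ be a distortion, let $c$ be $g$-universal on $\Pa$, and let the restrictions of $c_0,\dots,c_3$ to a box $A\times B$ be continuous. Let $\mu,\nu$ be finitely supported and symmetric, and let $\pi\in\Pi(\mu,\nu)$. Suppose that each point $(x,y)$ in the support of $\pi+\dia$ either satisfies $(|x|,|y|)\in A\times B$ or is a continuity point of $c$. Then $\D(\dia)\le\D(\pi)$.
\end{lemma}

\begin{proof}
Let $(X,Y)\sim\pi$. For each value $r$ of $|X|$, choose an atomless law $\kappa_r^n$ with compact support in $(0,\infty)\cap(r-1/n,r+1/n)$, supported in $A$ if $r\in A$. Do the same for $|Y|$ and $B$. Redraw the absolute values of $X$ and $Y$ from these laws, keeping the signs and giving a zero coordinate an independent fair sign. The resulting law $\pi^n$ has marginals $\mu_n,\nu_n\in\Pa$. By \eqref{eq:lip} and the continuity assumptions, $\D(\pi^n)\to\D(\pi)$.

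For large $n$, the supports of the laws $\kappa_r^n$ are disjoint and ordered as the values $r$. At almost every level where the quantile of $|X|$ is $r$, the new quantile therefore lies in the support of $\kappa_r^n$. The same holds for $|Y|$. Realize $\dia$ and the diamond $\dia^n$ of $(\mu_n,\nu_n)$ using the same quantile level and the same signs. Then \eqref{eq:lip} gives $\D(\dia^n)\to\D(\dia)$. It remains to pass to the limit in $\D(\dia^n)\le\D(\pi^n)$.
\end{proof}

Let $z,z'$ be distinct points of a box. If they have the same first coordinate, we call them a $\{0,1\}$-pair and also a $\{2,3\}$-pair. If they have the same second coordinate, we call them a $\{0,2\}$-pair and also a $\{1,3\}$-pair. For an $\{i,j\}$-pair, the signed measure
\begin{equation}\label{eq:sigma}
 \sigma=\delta_{z_i}-\delta_{z_i'}-\delta_{z_j}+\delta_{z_j'}
\end{equation}
has zero marginals. We write $\Delta_i=c_i(z)-c_i(z')$. The notation $c_i\succ c_j$ means $\min c_i>\max c_j$ on the box.

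\begin{proposition}\label{prop:structure}
Assume {\rm(S)} or {\rm(A)} of Theorem \ref{thm:nogo}. After reflecting and exchanging the coordinates if necessary, there is a box $A\times B$ on which $c_0,\dots,c_3$ are continuous and the following hold.
\begin{enumerate}[label=\rm(\alph*)]
\item Either $c_0\succ c_1\succ c_2\succ c_3$ (type I), or $c_0\succ c_1=c_2\succ c_3$ (type II).
\item The distortion $g$ is self-affine of the same type, and $b_i\Delta_i=b_j\Delta_j$ for every $\{i,j\}$-pair.
\item For each of the four sets $\{i,j\}$, every box contained in $A\times B$ has an $\{i,j\}$-pair with $\Delta_i\Delta_j>0$. Under {\rm(S)}, every $\{i,j\}$-pair has this property.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step I: choosing the box.}
For $z\in(0,\infty)^2$, sort the four numbers $c_j(z)$, record the ties, and insert a rational number between consecutive distinct values. There are countably many possible records, and each is valid on a Borel set of points $z$. One of these sets has positive measure. By Lusin's theorem and Eggleston's theorem, it contains a box $A\times B$ on which all $c_j$ are continuous. On this box there is an ordering $j_0,\dots,j_3$ such that, for each $n=0,1,2$, either $c_{j_n}=c_{j_{n+1}}$ or $c_{j_n}\succ c_{j_{n+1}}$. In the second case we call $n$ \emph{active}.

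Consider finitely supported symmetric marginals whose absolute values lie in $A$ and $B$. Under (S), $\dia$ is the unique minimizer. Under (A), it is a minimizer by Lemma \ref{lem:approx}. Note also that $g$ is strictly increasing under (A).

\step{Step II: the order of the quadrants.}
Let $e_n=1$ if $j_n\in\{0,3\}$ and $e_n=-1$ otherwise, and put $E_n=e_0+\dots+e_n$. Fix $z=(r,s)$ in the box, and take marginals uniform on $\{\pm r\}$ and $\{\pm s\}$. Their couplings are parametrized by $k$, the diamond corresponds to $k=0$, and
\begin{equation}\label{eq:two}
 \D=c_{j_3}(z)+\sum_{n=0}^2\bigl(c_{j_n}(z)-c_{j_{n+1}}(z)\bigr)\,g\Bigl(\frac{n+1}4+kE_n\Bigr).
\end{equation}
Suppose that the $E_n$ with $n$ active are all nonnegative or all nonpositive. Then \eqref{eq:two} is monotone in $k$, which contradicts (S). Under (A), optimality of $k=0$ forces $E_n=0$ for all active $n$. The law of the cost on each orbit is then independent of $k$. Take marginals in $\Pa$ with absolute values in $A$ and $B$. Conditioning their diamond on $Q_0\cup Q_3$ gives a second minimizer, which contradicts (A).

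Thus both signs occur. Consecutive $E_n$ differ by one, so $E_1=0$, $E_0=-E_2$, and the indices $0$ and $2$ are active. It follows that $e_0=e_3$, so the quadrants $Q_{j_0}$ and $Q_{j_3}$ are opposite. Reflections and the exchange of coordinates preserve (S) and (A), and they allow us to assume $j_n=n$. This proves (a). From now on, $\ell_j,w_j$ refer to the type found in (a).

\step{Step III: the signs of the increments.}
Fix an $\{i,j\}$-pair and $v\in(0,1)$. The law $v\delta_z+(1-v)\delta_{z'}$ is antimonotone because one coordinate is constant. Let $\dia$ be the diamond with this law of absolute values. For $|\epsilon|<\min(v,1-v)/4$, the measure $\dia+\epsilon\sigma$ is a coupling of the same marginals.

By (a), the survival function of $c$ under $\dia$ has a constant value $u_i$ strictly between $c_i(z)$ and $c_i(z')$. The same holds for $j$, and the two intervals are disjoint. Hence
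\begin{equation}\label{eq:perturb}
\begin{aligned}
 \D(\dia+\epsilon\sigma)-\D(\dia)
 &=|\Delta_i|\bigl[g(u_i+\epsilon\sgn\Delta_i)-g(u_i)\bigr]\\
 &\quad+|\Delta_j|\bigl[g(u_j-\epsilon\sgn\Delta_j)-g(u_j)\bigr],
\end{aligned}
\end{equation}
where a term with zero increment is omitted. If $\Delta_i\Delta_j\le0$, this expression is monotone in $\epsilon$. That is impossible under (S), and under (A) it forces $\Delta_i=\Delta_j=0$.

To finish (c), assume (A) and suppose that $\Delta_i=0$ for all $\{i,j\}$-pairs in a box $A'\times B'\subseteq A\times B$. Then $c_i$ depends on only one coordinate there. Take marginals in $\Pa$ with absolute values in $A'$ and $B'$. Replace the conditional law of their diamond on $Q_i$ by the product of its marginals. This changes the coupling but preserves the marginals and the law of $c$, contradicting uniqueness.

\step{Step IV: self-affinity.}
Take an $\{i,j\}$-pair with $\Delta_i\Delta_j>0$. After exchanging $z$ and $z'$ if necessary, both increments are positive. Then $u_i=\ell_i+w_iv$ and $u_j=\ell_j+w_jv$ in \eqref{eq:perturb}. Put $\varphi(v)=\Delta_ig(\ell_i+w_iv)$ and $\psi(v)=\Delta_jg(\ell_j+w_jv)$. Optimality gives
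\begin{equation}\label{eq:func}
 \varphi(v+\epsilon/w_i)+\psi(v-\epsilon/w_j)\ge\varphi(v)+\psi(v),\qquad |\epsilon|<\min(v,1-v)/4 .
\end{equation}
On compact subintervals of $(0,1)$ and for small $\epsilon$, this inequality is preserved by mollification in $v$. The first- and second-order conditions at $\epsilon=0$ give
\[
 \frac{\varphi'}{w_i}=\frac{\psi'}{w_j},\qquad \frac{\varphi''}{w_i^2}+\frac{\psi''}{w_j^2}\ge0
\]
for the mollified functions, and hence for $\varphi,\psi$ as distributions. Thus $\varphi'',\psi''\ge0$. A monotone function on $(0,1)$ that agrees a.e.\ with a convex function agrees with it everywhere. So $\varphi$ and $\psi$ are convex, and $\varphi/w_i-\psi/w_j$ is constant.

Under (A), these functions are strictly convex by assumption. Under (S), inequality \eqref{eq:func} is strict for $\epsilon\ne0$, which rules out an interval where they are affine.

The four sets $\{i,j\}$ connect all four indices. The functions $v\mapsto g(\ell_j+w_jv)$ are therefore positive affine images of one bounded, increasing, strictly convex function on $(0,1)$. Extending it continuously to $[0,1]$ and normalizing gives \eqref{eq:self}. Constancy of $\varphi/w_i-\psi/w_j$ then reads $b_i\Delta_i=b_j\Delta_j$. The remaining pairs have $\Delta_i=\Delta_j=0$, so (b) follows.
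\end{proof}

The next lemma says that the ranks in the first two quadrants must stay aligned at a minimizer.

\begin{lemma}\label{lem:mismatch}
In the setting of Proposition \ref{prop:structure}, let $z,z'$ be a $\{0,1\}$-pair with $\Delta_0,\Delta_1>0$. Let $\pi$ be a finitely supported coupling that charges $z_0,z_0',z_1,z_1'$. Suppose that
\[
 \pi(c>t)=\ell_j+w_jv_j\qquad\text{for }c_j(z')<t<c_j(z),\quad j=0,1,
\]
where $v_0,v_1\in(0,1)$ and $v_0\ne v_1$. Then some coupling with the same marginals and support has a smaller value of $\D$.
\end{lemma}

\begin{proof}
Put $d=b_0\Delta_0=b_1\Delta_1>0$, and take $\sigma$ from \eqref{eq:sigma} with $(i,j)=(0,1)$. For small $|\epsilon|$,
\[
 \D(\pi+\epsilon\sigma)-\D(\pi)
 =dw_0\bigl[\gamma(v_0+\epsilon/w_0)-\gamma(v_0)\bigr]+dw_1\bigl[\gamma(v_1-\epsilon/w_1)-\gamma(v_1)\bigr].
\]
If $v_0<v_1$, the right derivative at zero is $d(\gamma'_+(v_0)-\gamma'_-(v_1))<0$. If $v_0>v_1$, the left derivative is $d(\gamma'_-(v_0)-\gamma'_+(v_1))>0$.
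\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of necessity in Theorem \ref{thm:class}]
Proposition \ref{prop:structure} gives self-affinity in all three cases, which settles (iii). For (i) and (ii), assumption (S) holds, and we work on the box of that proposition. The changes of coordinates made there also preserve universality on $\Pb$.

\step{Step I: $\rho_1\rho_2\ge1$.}
Put $P_1=c_0-c_1>0$ and $P_2=c_2-c_3>0$. Up to a constant, \eqref{eq:two} equals $P_1(z)g(1/4+k)+P_2(z)g(3/4-k)$. Its one-sided derivatives at $k=0$ give
\begin{equation}\label{eq:kinks}
 P_1b_1h_0\ge P_2b_2h_1,\qquad P_2b_3h_0\ge P_1b_0h_1\qquad\text{on }A\times B .
\end{equation}
Thus $h_0>0$ and $h_1<\infty$, and multiplying the inequalities gives $\rho_1\rho_2\ge1$. Put $\theta=h_1/h_0>1$.

\step{Step II: the case $\rho_1\rho_2=1$, proving (i).}
Suppose that $\rho_1=\rho$ and $\rho_2=1/\rho$ with $\rho\ne1$. Then $b_1=\rho\theta b_0$ and $\theta b_2=\rho b_3$, and both inequalities in \eqref{eq:kinks} are equalities. With $\hat c_j=b_jc_j$, the first becomes
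\[
 \rho\theta\hat c_0-\hat c_1=\theta\hat c_2-\rho\hat c_3 .
\]
By Proposition \ref{prop:structure}(b), the increments of $\hat c_0$ and $\hat c_2$ in the variable $r$ agree, as do those of $\hat c_1$ and $\hat c_3$. Hence $(\rho-1)(\theta\hat c_0+\hat c_1)$ does not depend on $r$. Also by (b), $\hat c_0-\hat c_1$ does not depend on $s$. There are therefore functions $U,V$ with
\[
 \hat c_0(r,s)=U(r)+V(s),\qquad \hat c_1(r,s)=-\theta U(r)+V(s).
\]
They are injective by (c). In type II, $\hat c_1=\hat c_2$ would have the same increments in $r$ as $\hat c_0$, which is false. So the box has type I.

Choose $r<r'$ in $A$ and $s<s'$ in $B$. For one index $j\in\{0,1\}$, the increments $\alpha=c_j(r',s)-c_j(r,s)$ and $\beta=c_j(r,s')-c_j(r,s)$ have the same sign. Take marginals uniform on $\{\pm r,\pm r'\}$ and $\{\pm s,\pm s'\}$. In $Q_j$, the diamond puts mass $1/8$ at each of $(r,s')_j$ and $(r',s)_j$. Move these masses to $(r,s)_j$ and $(r',s')_j$, which preserves the marginals.

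Since $c_j$ is a sum of a function of $r$ and a function of $s$, the larger of the two costs rises by $e=\min(|\alpha|,|\beta|)>0$ and the smaller falls by $e$. By (a), the objective changes by
\[
 e\bigl[2g(\ell_j+\tfrac18)-g(\ell_j)-g(\ell_j+\tfrac14)\bigr]<0 .
\]
This contradiction proves (i).

\step{Step III: balanced marginals, proving (ii).}
Let $c$ be $g$-universal on $\Pb$. Choose a $\{0,1\}$-pair $z=(r,s)$, $z'=(r,s')$ with $\Delta_0,\Delta_1>0$, and let $\mu$ be uniform on $\{\pm r\}$. For each $\nu\in\Pb$, the diamond is $\mu\otimes\nu$.

If the box has type II, take $\nu=\frac14\delta_s+\frac14\delta_{s'}+\frac12\delta_{-s'}$. The survival function of $c$ equals $1/8$ on $(c_0(z'),c_0(z))$ and $3/8$ on $(c_1(z'),c_1(z))$. Lemma \ref{lem:mismatch} applies with $v_0=1/2$ and $v_1=1/4$, contradicting optimality. Hence the box, and therefore $g$, has type I.

Suppose that $\rho_1=\rho_2=1$. Apply the first-order condition in $k$ to $\nu=\frac12(\delta_s+\delta_{-s})$ and to $\nu=\frac12(\delta_{s'}+\delta_{-s})$. It gives
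\[
 P_1(z)g'(\tfrac14)=P_2(z)g'(\tfrac34)=P_1(z')g'(\tfrac14).
\]
Thus $\Delta_0=\Delta_1$, and (b) gives $b_0=b_1$. But $\rho_1=1$ means $b_1=\theta b_0>b_0$. By (i), we conclude that $\rho_1\rho_2>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
An exponential distortion with $\lambda>0$ is self-affine of type I with $\rho_1=\rho_2=1$. Conversely, self-affinity of either type gives $g'(u+3/4)=(b_3/b_0)g'(u)$ for $0<u<1/4$. The monotone function $g''/g'$ then takes the same value at $u$ and $u+3/4$ for every such $u$. It is therefore a constant $\lambda$ on $(0,1)$, and $\lambda>0$ because $\gamma$ is strictly convex. The corollary follows from Theorem \ref{thm:class}(i) and (iii).
\end{proof}

\subsection{Proof of the results on atoms and continuity}

\begin{proof}[Proof of Theorem \ref{thm:nogo}]
The conclusions are invariant under reflections and the exchange of coordinates, so we may use the box of Proposition \ref{prop:structure}. Let $\zeta=(0,s^*)$ with $s^*>\max B$, or $\zeta=(r^*,0)$ with $r^*>\max A$. The argument applies to both choices. The orbit of $\zeta$ has two points; let $N$ be the set of values of $c$ at these points.

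By (c), the closed sets $\{c_j=t\}$, for $j\in\{0,1\}$ and $t\in N$, are nowhere dense in $A\times B$. Some point lies outside all of them. By continuity, there is a smaller box on which the convex hulls of the ranges of $c_0$ and $c_1$ avoid $N$. Using (c) again, choose in it a $\{0,1\}$-pair $z,z'$ with $\Delta_0,\Delta_1>0$.

For $0<\tau<1$, the law
\[
 \tau\delta_\zeta+\frac{1-\tau}2(\delta_z+\delta_{z'})
\]
is antimonotone. Let $\dia$ be the diamond with this law of absolute values. Exactly one of its marginals has an atom at zero, and the choice of $\zeta$ decides which.

For $j=0,1$, let $\alpha_j\in\{0,\frac12,1\}$ be the fraction of the orbit of $\zeta$ on which $c>c_j(z)$. On $(c_j(z'),c_j(z))$, the survival function of $c$ equals
\[
 (1-\tau)\Bigl(\ell_j+\frac{w_j}2\Bigr)+\tau\alpha_j=\ell_j+w_jv_j,
 \qquad\text{where}\quad v_j=\frac{1-\tau}2+\tau\,\frac{\alpha_j-\ell_j}{w_j}.
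\]
For $j=0$, the ratio $(\alpha_j-\ell_j)/w_j$ is the even integer $4\alpha_0$. For $j=1$, it is the odd integer $4\alpha_1-1$ in type I, and the non-integer $2\alpha_1-1/2$ in type II. Hence $v_0\ne v_1$, and both lie in $(0,1)$ for small $\tau$. Lemma \ref{lem:mismatch} gives a strictly better coupling with the same support. This proves (i).

If $c$ were continuous at both points of the orbit of $\zeta$, this better coupling would contradict Lemma \ref{lem:approx}. That lemma applies under (S) as well, since $\Pa\subset\Ps$. This proves (ii).

Finally, a pair $(g,c)$ that selects the diamond for all symmetric marginals would satisfy (S) and violate (i).
\end{proof}

\begin{proof}[Proof of Example \ref{ex:smooth}]
We calibrate the first variation as in \cite[Example 7]{WZ}. Choose $a\in C^\infty(\R)$ that is positive on $(0,1)$, vanishes elsewhere, and satisfies $|a'|\le1/2$. Then $\beta(y)=y+a(1-|y|)$ is a smooth increasing diffeomorphism of $\R$. Define
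\[
 P(x,y)=\prod_{\varepsilon,\eta=\pm1}(1+\varepsilon x+\eta y)^2,\qquad Z(x,y)=y+a(x)+P(x,y),
\]
\[
 S(t)=\frac12-\frac{t+\beta^{-1}(t)}4,\qquad c(x,y)=\int_{-1}^{Z(x,y)}\frac{\dd t}{g'(S(t))},
\]
where $g$ is extended to $\R$ by its formula. This cost is smooth.

On $[-1,1]^2$ we have $Z\ge-1$, and $P$ vanishes exactly on the diamond $\{|x|+|y|=1\}$. There $Z=y$ on the left half and $Z=\beta(y)$ on the right half. Hence $\dia(Z>t)=S(t)$ for $|t|\le1$. For $t>1$ we have $\dia(Z>t)=0$ and $S(t)<0$, so $g(u)\ge g'(S(t))u$ for all $u\in[0,1]$. Convexity of $g$ now gives
\[
 \D(\pi)-\D(\dia)\ge\int_{-1}^\infty\bigl(\pi(Z>t)-\dia(Z>t)\bigr)\,\dd t=\int P\,\dd\pi\ge0 .
\]

If $\pi$ is a minimizer, it is supported on the diamond. By strict convexity, $Z$ has the same law under $\pi$ and $\dia$. Let $m$ be the $y$-marginal of $\pi-\dia$ on the right half; on the left half it is $-m$. Equality of the laws of $Z$ means $\beta_\#m=m$. Since $\beta$ is a bijection, $\beta_\#|m|=|m|$, and so $\int(\beta(y)-y)\,\dd|m|=0$. The measure $|m|$ is atomless, and the integrand is positive on $[-1,1]\setminus\{-1,0,1\}$. Thus $m=0$. Each half of the diamond is a graph over $y$, so $\pi=\dia$.
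\end{proof}

\section{Conclusion}\label{sec:conc}

One DOT problem can select the diamond transport for all symmetric marginals with no atom at zero, and even for all balanced marginals. Theorem \ref{thm:class} identifies the continuous distortions for which this is possible. Theorem \ref{thm:nogo} shows that such a problem cannot have a continuous cost or accommodate all atoms at zero, whereas the QOT problems of \cite{WZ} do both.

Two cases of the classification remain open. For discontinuous distortions, Proposition \ref{prop:structure} shows that self-affinity is necessary on $\Ps$, but we have not determined which jumps are admissible. On $\Pa$, our necessity proof assumes that $g$ is strictly convex.

\end{document}
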